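# Which Updates Can Be Recompiled? A Classification of Horn Envelopes under Bounded Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogic, Papadimitriou and Sideri (1998) showed that when a Horn formula is updated by one Horn clause contradicting it, the Horn envelope and a Horn core of the result can be found in linear time. They conjectured that polynomial time suffices for every update on a fixed number of variables, and asked in particular about clauses in Winslett's formalism. We determine the worst-case cost of the envelope for every fixed update, in each of their model-based formalisms. A finite test separates two cases. In the first, the optimal time and output length are $\Theta(N^d)$, where $N$ is the length of the knowledge base and $d$ is an explicit integer. In the second, the envelope may need $2^{\Omega(N)}$ clauses, and there is no output-polynomial algorithm unless P=NP. Winslett's update by a two-literal Horn clause can already be of the second kind. If auxiliary variables are admitted, however, the envelope can be computed in linear time after every fixed update. For sequences of updates we prove a superpolynomial lower bound that holds even with auxiliary variables.

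## 1. Introduction

Selman and Kautz (1996) proposed to speed up propositional reasoning by bracketing a knowledge base between two Horn formulas. One is its *envelope*, the strongest Horn formula that it implies. The other is a *core*, a weakest Horn formula that implies it. Gogic, Papadimitriou and Sideri (1998), henceforth GPS, made this idea dynamic. In their *incremental recompilation*, each bound is subjected to a minimum-change update and then approximated again.

Their main theorem says that one such step takes linear time, provided that the update $\phi$ is a single Horn clause inconsistent with the current formula $\Gamma$. They conjectured a polynomial bound for every $\phi$ on a fixed number of variables. Winslett's formalism is of special interest, since among their five it alone guarantees that the lower bound continues to imply the upper one. There they left even single clauses open.

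The closest later work concerns disjunctions. Eiter, Ibaraki and Makino (2001) and Eiter and Makino (2008) showed that a core of a disjunction of boundedly many Horn formulas can be found in polynomial time. They also showed that its envelope may be exponentially long, and has no output-polynomial algorithm unless P=NP. A bounded update produces such a disjunction, so the core half of the conjecture follows from their work. Their lower bounds transfer to updates that can produce an arbitrary disjunction, such as conjoining $x\vee y$. But the disjuncts produced by a given update are related to one another, and these results do not tell us which updates are tractable.

Adaricheva, Sloan, Szörényi and Turán (2012) found large envelopes in Horn contraction. Cadoli, Donini, Liberatore and Schaerf (1999) and Liberatore (2000) studied the size of exactly revised knowledge bases, with and without new variables. Creignou, Ktari and Papini (2018) studied the postulates satisfied by an update followed by closure.

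*We classify all bounded updates.* The update and the projection of $\Gamma$ on its variables determine a finite relation. We call the update *tame* if this relation is closed under intersection, and *wild* otherwise. For a fixed $\phi$ and a Horn formula $\Gamma$ of length $N$, we prove the following.

- After a tame update the envelope can be computed in time $O(N^d)$, where $d$ is the size of a longest chain of a certain kind. This exponent is optimal (Theorems 1 and 3). Envelope and core are both computable in linear time exactly for tame updates with $d=1$. The situation of the GPS theorem is of this kind.
- After a wild update the envelope may need $2^{\Omega(N)}$ clauses, and has no output-polynomial algorithm unless P=NP (Theorem 1).
- With auxiliary variables, the envelope can be computed in linear time after any fixed update, Horn or not, consistent with $\Gamma$ or not (Theorem 4).

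A small example shows what can go wrong. Update
$$\Gamma=x\wedge\neg(y\wedge r_1\wedge\dots\wedge r_n)\wedge\bigwedge_{i=1}^n\big((y\wedge p_i\to r_i)\wedge(y\wedge q_i\to r_i)\big)$$
by $\neg x\vee\neg y$ in Winslett's formalism. The envelope implies $\ell_1\wedge\dots\wedge\ell_n\to x$ for every choice of $\ell_i\in\{p_i,q_i\}$, and it needs a separate clause for each choice. So the algorithm that GPS asked for does not exist over the original variables.

Some limits should be stated at the outset. Our constants depend on the update, whereas the GPS theorem is uniform in the length of the clause. Our exact exponents concern envelopes; for cores outside the case $d=1$ we give only a polynomial bound. Finally, linear time per step does not mean polynomial time for a whole sequence, and Theorem 2 shows that no Horn encoding can achieve the latter in general.

## 2. Negative Results

We identify a truth assignment with its set of true variables, and write $\mu(\Gamma)$ for the set of models of $\Gamma$. A Horn clause is written $B\to z$, where $B$ is a set of variables, read as a conjunction, and $z$ is a variable or $\bot$. The *length* of a CNF is its number of literal occurrences.

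A set $S$ of assignments is *closed* if it is closed under pairwise intersection, and $S^*$ denotes the least closed set containing $S$. The closed sets are exactly the model sets of Horn formulas, and any clause true on a closed set has a Horn subclause true on it (McKinsey, 1943). Thus the envelope of $S$ is $S^*$, and a core is a maximal closed subset of $S$.

A *section* of $S$ is obtained by fixing the values of some variables. Fixing variables to *true* commutes with closure, because an intersection contains a variable only if all its terms do.

A Horn formula with auxiliary variables *encodes* $S$ if $S$ is the projection of its models on the original variables. An encoding answers clausal queries about $S$ in linear time, as an ordinary Horn formula does. We use auxiliary variables only where we speak of encodings.

Let $\Gamma$ be a satisfiable Horn formula and $\phi$ a satisfiable formula. Let $X$ be the set of the $k$ variables of $\phi$, let $M\subseteq 2^X$ be its set of models, and let $Y$ be the set of the other variables of $\Gamma$. We write assignments as pairs $(a,y)$ with $a\subseteq X$ and $y\subseteq Y$. Substituting $a$ for $X$ in $\Gamma$ gives a formula $\Gamma_a$. The *trace* of $\Gamma$ is the closed set
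$$A=\{a\subseteq X:\Gamma_a\text{ is satisfiable}\},$$
which can be found by $2^k$ Horn satisfiability tests.

A minimum change never touches $Y$; this observation underlies the bounded-update algorithms of Eiter and Gottlob (1992). The set of models of the updated formula $\Gamma+\phi$ therefore has the form
$$U=\bigcup_{a\in A}R(a)\times\mu(\Gamma_a),\tag{1}$$
where $R(a)\subseteq M$ is determined by the formalism as follows.

1. *Winslett:* the $b\in M$ for which $a\triangle b$ is minimal under inclusion.
2. *Forbus update:* the $b\in M$ for which $|a\triangle b|$ is minimum.
3. *Borgida:* as in 1 if $A\cap M=\emptyset$, and otherwise $R(a)=\{a\}\cap M$.
4. *Forbus revision:* as in 2 if $A\cap M=\emptyset$, and otherwise $R(a)=\{a\}\cap M$.
5. *Satoh:* the $b\in M$ for which $a\triangle b$ is minimal under inclusion among all $a'\triangle b'$ with $a'\in A$, $b'\in M$.
6. *Dalal:* as in 5, with cardinality in place of inclusion.

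GPS use the name of Forbus for version 4; we include version 2 as well. We call 1 and 2 the *pointwise* formalisms, and 3–6 the *revision* formalisms. The latter give $\Gamma\wedge\phi$ whenever this is satisfiable.

**Definition:** Let $R^*=\{(a,b):a\in A,\ b\in R(a)^*\}$. The update is *tame on $A$* if $R^*$ is closed under componentwise intersection, and *wild on $A$* otherwise. The *degree* of a tame update is the largest $d$ for which there are a set $b$ and a chain $a_1\subsetneq\dots\subsetneq a_d$ with $(a_i,b)\in R^*$ for all $i$.

Since $(\bigcap_i b_i)\cap(\bigcap_j b'_j)=\bigcap_{i,j}(b_i\cap b'_j)$, tameness is equivalent to
$$b\cap b'\in R(a\cap a')^*\qquad\text{for all }a,a'\in A,\ b\in R(a),\ b'\in R(a').\tag{2}$$
Tameness and degree can be determined from $A$ and $M$ in time $2^{O(k)}$.

An algorithm for the envelope is *output-polynomial* if its time is polynomial in the length of the input plus that of a shortest Horn formula for the envelope. The two theorems of this section are proved in the Appendix.

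**Theorem 1:** Fix one of the six formalisms, a satisfiable $\phi$, and a nonempty closed $A\subseteq 2^X$. Let $\Gamma$ range over the Horn formulas of length at most $N$ with trace $A$.

(i) If the update is tame of degree $d$, then in the worst case every CNF for the envelope of $\Gamma+\phi$ has $\Omega(N^d)$ clauses.

(ii) If it is wild, then in the worst case every such CNF has $2^{\Omega(N)}$ clauses.

(iii) If it is wild, then the envelope has no output-polynomial algorithm unless P=NP. □

Very simple updates violate (2). In the following examples we write sets as words.

- In formalisms 1–2, take $\phi=\neg x\vee\neg y$ and $A=\{x,xy\}$. Then $R(x)=\{x\}$ and $R(xy)=\{x,y\}$.
- In formalisms 1–4, take $\phi=\neg w\wedge(\neg x\vee\neg y)$ and $A=\{wx,wxy\}$. Then $R(wx)=\{x\}$ and $R(wxy)=\{x,y\}$.
- In formalisms 5–6, take $\phi=x\wedge y$ and $A=\{\emptyset,x,y\}$. Then $R(x)=R(y)=\{xy\}$, while $R(\emptyset)$ is empty.

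So in every formalism the envelope half of the conjecture fails for two Horn clauses, on at most three variables, that together contradict $\Gamma$.

Next consider a sequence of updates $\phi_1,\dots,\phi_t$ applied to a Horn formula $\Gamma_0$. The *upper bounds* of the GPS scheme are $S_0=\mu(\Gamma_0)$ and $S_j=(S_{j-1}+\phi_j)^*$.

**Theorem 2:** In each of the six formalisms, the following hold for sequences of updates by clauses of at most two literals.

(i) Given $\Gamma_0$, the sequence, and a negative clause, deciding whether $S_t$ implies the clause is PSPACE-complete.

(ii) For some $\delta>0$ there are inputs of arbitrarily large total length $L$ for which every Horn encoding of $S_t$ has length at least $2^{L^\delta}$. In the pointwise formalisms, all the updates in these inputs can be Horn clauses. □

## 3. Recompilation after a Bounded Update

To see what tameness gives us, consider Winslett's update by $x\vee y$, with $A=2^X$. The assignment $\emptyset$ moves to $x$ or to $y$, and the others stay where they are. Hence
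$$R^*=\{(\emptyset,\emptyset),(\emptyset,x),(\emptyset,y),(x,x),(y,y),(xy,xy)\},$$
which is closed and has degree two. Old and new values are thus linked by a Horn constraint, and we can eliminate the old values by forward chaining. Once the new values are fixed, the old values can increase only once, so no derivation needs more than two clauses of $\Gamma$. The same reasoning works in general.

**Theorem 3:** Fix a formalism and a formula $\phi$. Let $\Gamma$ be a Horn formula of length $N$ on whose trace the update is tame of degree $d$. Then a Horn formula for the envelope of $\Gamma+\phi$ can be computed in time $O(N^d)$. If $d=1$, a core can also be computed in time $O(N)$.

**Proof:** First,
$$U^*=\{(b,y):\text{ for some }a,\ (a,b)\in R^*\text{ and }(a,y)\models\Gamma\}.\tag{3}$$
Indeed, the right side contains $U$, and it is closed because $R^*$ and $\mu(\Gamma)$ are. Each of its members $(b,y)$ is an intersection of members $(b_i,y)$ of $U$ with $b_i\in R(a)$.

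For each $b\subseteq X$, call the following procedure with arguments $(\emptyset,\emptyset)$.

*Expand*$(s,B)$, where $s\subseteq X$ and $B\subseteq Y$:

1. If no member of $R^*$ contains $(s,b)$ componentwise, output $b\cup B\to\bot$ and return. Otherwise let $(a,b')$ be the least such member. If $b'\ne b$, output $b\cup B\to x$ for one $x\in b'\setminus b$ and return.
2. Go through the clauses $s'\cup B'\to z$ of $\Gamma$ with $s'\subseteq a$, $B'\subseteq Y$ and $z\notin a$. If $z\in X$, call Expand$(a\cup\{z\},B\cup B')$. Otherwise output $b\cup B\cup B'\to z$.

*Every output clause holds on $U^*$.* Let $(b'',y)\in U^*$, with witness $a''$ in (3). We may assume $b\subseteq b''$, since otherwise all clauses output for $b$ are satisfied. We claim that every call with $B\subseteq y$ has $s\subseteq a''$. This holds for the first call.

If it holds for a call, then $(a'',b'')$ contains $(s,b)$. So $(a,b')$ exists, with $a\subseteq a''$ and $b'\subseteq b''$, and any clause output in Step 1 is satisfied. In Step 2, if $B'\subseteq y$, then $(a'',y)$ satisfies the body of the clause of $\Gamma$, and hence its head $z$. This proves the claim for the recursive call, or else shows that the output clause is satisfied. Calls with $B\not\subseteq y$ output only clauses whose bodies are false.

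*Every $(b,y)\notin U^*$ falsifies an output clause.* Start at the first call for $b$, and follow calls with $B\subseteq y$. If such a call returns in Step 1, its clause is falsified. Otherwise $(a,b)\in R^*$, so by (3) the assignment $(a,y)$ falsifies a clause of $\Gamma$. Step 2 treats this clause, and either outputs a clause falsified by $(b,y)$ or makes a call with $B\cup B'\subseteq y$. The descent ends because $s$ grows.

*Time.* Along a branch of the recursion, the calls that reach Step 2 have strictly increasing sets $a$ with $(a,b)\in R^*$. There are at most $d$ of them. So $O(N^{d-1})$ calls reach Step 2, and each scans $\Gamma$ once. Keep $B$ as a stack of clause bodies. Each output clause consists of $O(1)$ literals and the bodies of a sequence of at most $d$ clauses of $\Gamma$, and each sequence is used at most once for each $b$. The total output length is therefore $O(N^d)$.

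*The core.* Let $d=1$. Each $b$ lies in $R(a)^*$ for at most one $a$, since two such sets $a$ and their intersection would include a chain of two. Let $P=\bigcup_{a\in A}R(a)$, which is the projection of $U$ on $X$. By (1), (3) and this uniqueness, $U=U^*\cap(P\times2^Y)$.

Choose a maximal closed subset $C$ of $P$, and let $K=U^*\cap(C\times 2^Y)$. This is a closed subset of $U$ with projection $C$. Any closed set between $K$ and $U$ projects onto a closed set between $C$ and $P$, hence onto $C$, and so equals $K$. Thus $K$ is a core. We obtain it from the envelope by adding a constant-size Horn formula for $C$. □

If $\phi$ is a clause contradicting $\Gamma$, then $A$ has one element, and the update is tame of degree one. This is the situation of the GPS theorem. At the other end, pointwise update by $\neg x_1\wedge\dots\wedge\neg x_k$ is tame of degree $k+1$ on $2^X$. So every positive integer occurs as an exponent.

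Wild updates call for a different representation. Selman and Kautz (1996) already used new variables to shorten envelopes. We use them to express the standard fact that the closure operator of a union of closed sets is the pointwise intersection of their closure operators. For a Horn formula $\Delta$ over variables $V$, let $h_\Delta(B)$ be its least model containing $B$, or $V\cup\{\bot\}$ if there is none.

**Theorem 4:** In each of the six formalisms, given a Horn encoding of length $N$ of a nonempty set $S$, and the truth table of a satisfiable $\phi$ on $k$ variables, a Horn encoding of $(S+\phi)^*$ can be computed in time $2^{O(k)}N$. If the update is tame on the trace of $S$, the length grows only by an additive $2^{O(k)}$.

**Proof:** Let $\Gamma$ be the encoding, and count its auxiliary variables among $Y$. Projecting them away preserves the trace, and commutes with (1) and with closure. So it suffices to encode $U^*$.

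In the tame case, rename $X$ in $\Gamma$ to a fresh copy $X'$, and add a Horn formula for $R^*$ on $(X',X)$. By (3) the result encodes $U^*$.

In general, let $\Delta_1,\dots,\Delta_l$ be Horn formulas for the nonempty sets $R(a)^*\times\mu(\Gamma_a)$. Here $l\le 2^k$, and each formula has length at most $N+2^{O(k)}$. The union of these sets lies between $U$ and $U^*$. Hence, with $V=X\cup Y$, an assignment $m\subseteq V$ is in $U^*$ if and only if
$$\bigcap_{i=1}^l h_{\Delta_i}(m)\subseteq m.\tag{4}$$
Introduce a variable $v^i$ for each $v\in V\cup\{\bot\}$ and $i\le l$, and take these clauses:

(a) $B^i\to z^i$ for every clause $B\to z$ of $\Delta_i$;

(b) $v\to v^i$ and $\bot^i\to v^i$ for all $v\in V$ and $i\le l$;

(c) $v^1\wedge\dots\wedge v^l\to v$ for all $v\in V\cup\{\bot\}$.

Given $m$, the least values of the new variables that satisfy (a) and (b) make the $i$th copy equal to $h_{\Delta_i}(m)$. The new variables occur only negatively in (c). So $m$ extends to a model exactly when these least values satisfy (c), which is condition (4). □

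Consequently, after $t$ updates on at most $k$ variables each, of which $w$ are wild, the upper bound has an encoding of length $2^{O(k(w+1))}(N+t)$. For fixed $k$, this is polynomial as long as $w=O(\log(N+t))$.

We turn to cores in general. For fixed $\phi$, the next statement follows from the work of Eiter, Ibaraki and Makino (2001) and Eiter and Makino (2008). We include a proof that also covers clauses of unbounded length. Like Eiter and Makino, and Selman and Kautz before them, we work with Horn subclauses of a CNF, and we claim no novelty for the method.

**Theorem 5:** In each of the six formalisms, a core of $\Gamma+\phi$ can be computed in polynomial time if $\Gamma$ is Horn and $\phi$ is either fixed or a single clause of any length.

**Proof:** In both cases we can write $U$ in polynomial time as a disjunction of Horn formulas $\Delta_i$, and also as a CNF $F$. For fixed $\phi$, use (1) and the distributive law.

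For a clause, let $a$ be its falsifying assignment, and let $\Phi$ say that exactly one of its literals is true. Then $U$ is given by $\Gamma\wedge\phi$, by $\Gamma_a\wedge\Phi$, or by the disjunction of the two. Each of the two has a short CNF, and each is a disjunction of $k$ Horn formulas.

We maintain a formula $H$ consisting of one Horn subclause of each clause of $F$, with the same negative literals. Initially all heads are $\bot$. Write $h=h_H$. For each clause $B\to z$ of $H$, look for a model $m$ of $F$ such that

- $m$ falsifies $B\to z$, and $m\subseteq h(B)$;
- $m$ satisfies every clause $B'\to z'$ of $H$ with $h(B')\neq h(B)$.

This takes one Horn satisfiability test for each $\Delta_i$.

Suppose that $m$ is found. In each clause $B'\to z'$ of $H$ that $m$ falsifies, replace $z'$ by a positive literal $z''\in m$ of the corresponding clause of $F$. Since $z''\in h(B)=h(B')$, the old $H$ implies the new clause. So $H$ keeps all its models and gains $m$. In particular $B\to z$ can never be used again, and the number of rounds is polynomial.

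Suppose that no $m$ is found, and that $\mu(H)\subsetneq K\subseteq U$ for a closed $K$. Take a minimal $m\in K\setminus\mu(H)$, and any clause $B\to z$ of $H$ that it falsifies. If $h(B)$ is a model of $H$, then $m\cap h(B)\in K$ also falsifies this clause, and so equals $m$. Thus in every case $B\subseteq m\subseteq h(B)$, which gives $h(B)=h(m)$. All clauses falsified by $m$ therefore have the same $h(B)$, and the search would have succeeded. This contradiction shows that $H$ is a core. □

The exponent here must grow with $k$. After a pointwise update by $\neg x_1\wedge\dots\wedge\neg x_k$ the set $U$ is closed. Its only core is then its envelope, which may need $\Omega(N^{k+1})$ clauses.

## 4. Discussion

### 4.1 Comparing the Formalisms

Call $\phi$ *safe* in a formalism if the envelope of $\Gamma+\phi$ has polynomial length for all Horn $\Gamma$. By Theorems 1 and 3, this means that the update is tame on every trace. In the pointwise formalisms it is enough to check $A=2^X$, since $R(a)$ does not depend on $A$. The condition then has a combinatorial meaning. For matroid terminology see Oxley (2011).

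**Theorem 6:** Let $\phi$ be satisfiable.

(i) It is safe for Forbus update if and only if its models are the spanning sets of a matroid on a subset of $X$. Such a formula is also safe for Winslett's update.

(ii) If $\phi$ is Horn, then in either pointwise formalism it is safe if and only if it is equivalent to a conjunction of literals.

**Proof:** Suppose that either pointwise update is tame on $2^X$. We use two facts: $R(a)=\{a\}$ for $a\in M$, and for $a\notin M$ every model at distance one from $a$ is in $R(a)$. They imply:

(†) If $b$ is minimal among the models containing $s$, then $(s,b)\in R^*$.

This is clear if $b=s$. Otherwise, intersect the pairs $(b\setminus\{f\},b)\in R^*$ over all $f\in b\setminus s$.

Pick $E\in R(X)$. For $a\in M$, intersecting $(a,a)$ with $(X,E)$ gives $a\cap E=a$. So all models are subsets of the model $E$.

Next, $M$ is upward closed within $2^E$. Otherwise there are $a\in M$ and $e\in E$ with $s=a\cup\{e\}\notin M$. Take $b$ as in (†), so that $b\supsetneq s$. One of $b$ and $b\setminus\{e\}$ lies in $R(b\setminus\{e\})$; call it $b'$. Intersecting $(s,b)$ with $(b\setminus\{e\},b')$ gives $(a,b')\in R^*$ with $b'\ne a$, a contradiction.

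If $\phi$ is Horn, it follows that $M$ is an interval of $2^X$. This is the necessity in (ii).

For Forbus update and $s\subseteq E$, upward closure shows that $R(s)$ consists of the smallest models containing $s$. By (†), every minimal model containing $s$ lies inside one of these, so all of them have the same size. The complements in $E$ of the models thus form a nonempty hereditary family in which, inside any given set, all maximal members have equal size. They are the independent sets of a matroid, and $M$ consists of the spanning sets of its dual.

Conversely, let $M$ consist of the spanning sets of a matroid on $E$, and let $E_0$ be its set of coloops. In both formalisms, $R(a)$ consists of the sets $(a\cap E)\cup I$, where $I$ is a basis of the contraction by $a\cap E$. In any matroid, the intersections of bases are exactly the independent sets that contain all coloops. Therefore $(a,b)\in R^*$ if and only if
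$$(a\cap E)\cup E_0\subseteq b\subseteq E,\quad\text{and every circuit contained in }b\text{ is contained in }a.$$
These conditions are preserved by intersection. Finally, a conjunction of literals is the case in which the matroid has only loops and coloops. □

So the non-Horn updates "at least $r$ of these variables are true" are safe for Winslett's formalism, while no Horn clause on two or more variables is, tautologies aside. The formalisms of Satoh and Dalal behave differently.

**Theorem 7:** In the formalisms of Satoh and Dalal, let $\phi$ be a fixed satisfiable conjunction of negative clauses. Then the envelope and a core of $\Gamma+\phi$ can be computed in linear time for every satisfiable Horn $\Gamma$.

**Proof:** Let $a_0$ be the least member of $A$, and let $\mathcal D$ be the family of optimal differences. If $D=a\triangle b\in\mathcal D$, then $b\cap a_0\in M$ differs from $a_0$ in $a_0\setminus b\subseteq D$. Optimality gives $D\subseteq a_0$. Hence $R(a)=\{a\setminus D:D\in\mathcal D\}\cap M$.

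Let $a\setminus D\in R(a)$, $a'\setminus D'\in R(a')$ and $c=a\cap a'$. Since $M$ is downward closed, $c\setminus D$ and $c\setminus D'$ lie in $R(c)$. Their intersection is $(a\setminus D)\cap(a'\setminus D')$, so (2) holds. Every $b\in R(a)^*$ satisfies $b\cup a_0=a$, so the degree is one, and Theorem 3 applies. □

### 4.2 Accuracy of the Upper Bound

One would expect repeated approximation to lose more information at every step. For Horn updates in Winslett's formalism, the upper bound is as accurate as if the envelope had been taken only once, at the end.

**Theorem 8:** In Winslett's formalism, if $\phi_1,\dots,\phi_t$ are satisfiable Horn formulas, then $S_t$ is the envelope of the exact result $(\cdots(\Gamma_0+\phi_1)+\cdots)+\phi_t$.

**Proof:** By induction it suffices to show that $(S^*+\phi)^*=(S+\phi)^*$ for Horn $\phi$. Working over all variables, let $W(a)$ be the set of models of $\phi$ closest to $a$.

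Let $c=a\cap a'$ and $b\in W(c)$. Choose $b_1\in W(a)$ with $a\triangle b_1\subseteq a\triangle b$, that is, with $a\cap b\subseteq b_1\subseteq a\cup b$. Choose $b_2\in W(a')$ in the same way. Then $b_1\cap b_2$ is a model of $\phi$, and
$$c\cap b\subseteq b_1\cap b_2\subseteq c\cup b.$$
Minimality of $c\triangle b$ forces $b=b_1\cap b_2$.

It follows that $\{a:W(a)\subseteq(S+\phi)^*\}$ is closed. It contains $S$, and hence $S^*$. This gives one inclusion, and the other follows from $S\subseteq S^*$. □

### 4.3 Open Problems

Theorems 1 and 3 give the exact exponent for envelopes, but we do not know the corresponding exponent for a shortest core. It would also be useful to know which families of wild updates admit polynomial-length encodings over arbitrarily long sequences. Finally, condition (2) decides which formulas are safe for Winslett's update, but we have no structural description of them comparable to Theorem 6(i).

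## Appendix

The size bounds in Theorem 1 rest on a familiar counting argument.

**Claim 1:** Suppose that a section of $S$ has $r$ non-members, all of whose proper subsets are members. Then every CNF for $S$ has at least $r$ clauses.

*Proof:* Restrict the CNF to the section. Each such non-member $y$ falsifies some clause. The set of variables negated in that clause is a subset of $y$ and also falsifies the clause, so it equals $y$. The $r$ clauses are therefore distinct. □

### Proof of Theorem 1

Both constructions use a switch variable $g$. For a closed $A'\subseteq A$, let $\alpha_{A'}$ be a constant-size Horn formula saying that the assignment to $X$ lies in $A$, and lies in $A'$ if $g$ is true. All further clauses will have $g$ in their bodies, so the trace will be exactly $A$.

**Part (i):** Let $b$ and $A'=\{a_1\subsetneq\dots\subsetneq a_d\}$ attain the degree. Choose $x_i\in a_{i+1}\setminus a_i$ for $i<d$, and let $x_d=\bot$. Put
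$$\Gamma=\alpha_{A'}\wedge\bigwedge_{i\le d}\ \bigwedge_{j\le n}\big(a_i\cup\{g,y_{ij}\}\to x_i\big),$$
which has length $O(n)$.

Fix $g$ to true and $X$ to $a_i$. The clauses with a smaller first index have true heads, and those with a larger one have false bodies. What remains is $\bigwedge_j\neg y_{ij}$. By (3), the section of $U^*$ at $X=b$ with $g$ true is
$$\bigvee_{i\le d}\ \bigwedge_{j\le n}\neg y_{ij}.$$
Claim 1 applies to the $n^d$ sets $\{y_{1j_1},\dots,y_{dj_d}\}$.

**Part (ii):** Choose $a,a',b,b'$ violating (2), with $a$ and $a'$ comparable if possible. Let $c=a\cap a'$ and $\beta=b\cap b'$. Necessarily $a\ne a'$, so there are two cases.

*Case I:* $a=c\subsetneq a'$, and $\beta\notin R(a)^*$.

*Case II:* $a$ and $a'$ are incomparable, and no comparable pair violates (2). In this case no $b''\in R(c)$ contains $\beta$. Otherwise $b''\cap b$ and $b''\cap b'$ would lie in $R(c)^*$, and so would their intersection $\beta$.

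Let $\Psi$ be a CNF with variables $v_1,\dots,v_n$ and clauses $C_1,\dots,C_m$. Represent the literals $v_i$ and $\neg v_i$ by variables $p_i$ and $q_i$, and take further variables $r_1,\dots,r_m,z$. Define two Horn formulas:

- $\Delta$ has the clause $\ell\to r_j$ for each variable $\ell$ representing a literal of $C_j$, and the clause $r_1\wedge\dots\wedge r_m\to z$.
- $D$ has the clauses $\neg p_i\vee\neg q_i$ for all $i$, and $\neg r_j$ for all $j$.

The models of $D\wedge\neg z$ represent the *partial assignments* to the variables of $\Psi$. Let $P$ be the set of those that leave some clause without a true literal. A partial assignment is in $P$ if and only if it is contained in a model of $\Delta\wedge\neg z$.

We build $\Gamma$ by adding clauses to $\alpha_{\{a,a',c\}}$. Let $G_s$ denote the section of $\Gamma$ at $X=s$ with $g$ true.

In Case I, pick $x\in a'\setminus a$ and add $B\cup\{g\}\to x$ for each clause $B\to\bot$ of $D$. Also add the clauses of $\Delta\wedge\neg z$, with $a'\cup\{g\}$ joined to their bodies. Then
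$$G_a=D,\qquad G_{a'}=\Delta\wedge\neg z.$$

In Case II, add the clauses of $D\wedge z$ with $a\cup\{g\}$ joined to their bodies, and those of $\Delta$ with $a'\cup\{g\}$ joined to their bodies. Then
$$G_a=D\wedge z,\qquad G_{a'}=\Delta,\qquad G_c=\text{true}.$$

In both cases the length of $\Gamma$ is linear in that of $\Psi$.

**Claim 2:** For a partial assignment $y$, we have $(\beta,y\cup\{g\})\in U^*$ if and only if $y\in P$.

*Proof:* Let $y\in P$, and let $y_2\supseteq y$ be a model of $\Delta\wedge\neg z$. Put $y_1=y$ in Case I and $y_1=y\cup\{z\}$ in Case II. Then $(b,y_1\cup\{g\})$ and $(b',y_2\cup\{g\})$ are in $U$, and their intersection is $(\beta,y\cup\{g\})$.

Conversely, write $(\beta,y\cup\{g\})$ as an intersection of members of $U$. All of them contain $g$, so each arises in (1) from $a$, $a'$ or $c$. In Case I one of them arises from $a'$, since $\beta\notin R(a)^*$. In Case II none arises from $c$, since all contain $\beta$. One of them has $z$ false, and it must arise from $a'$. In either case $y$ is contained in a model of $\Delta\wedge\neg z$. □

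Now take $\Psi=\bigwedge_i(v_i\vee\neg v_i)$. The $2^n$ total assignments are outside $P$, and all their proper subsets are in $P$. Claims 1 and 2 give $2^n$ clauses, while $\Gamma$ has length $O(n)$.

**Part (iii):** We use the same construction for an arbitrary $\Psi$.

**Claim 3:** If $\Psi$ is unsatisfiable, then $U^*$ has a Horn formula of polynomial length.

*Proof:* It suffices to give a short CNF for each of the constantly many sections obtained by fixing $X$ and $g$. These combine into a short CNF for $U^*$, and each of its clauses can be replaced by a Horn subclause.

With $g$ false, $\Gamma$ does not constrain the remaining variables of $Y$. So each such section of $U^*$ is empty or contains everything.

For $g$ true, write $G\sqcap G'=\{u\cap u':u\in G,\ u'\in G'\}$. Group the terms of an intersection according to whether they arise from $a$, $a'$ or $c$. This shows that each section is a union of at most seven sets, each formed by applying $\sqcap$ to a nonempty subfamily of the $G_s$.

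Since $\Psi$ is unsatisfiable, $P=D\wedge\neg z$. In Case I we get $G_a\sqcap G_{a'}=P$. In Case II the all-true assignment satisfies $\Delta$, so
$$G_a\sqcap G_{a'}=(D\wedge z)\cup P=D.$$
Also $G_c\sqcap G_a=G_c\sqcap G_a\sqcap G_{a'}=D$ and $G_c\sqcap G_{a'}=\text{true}$. All these sets, and the $G_s$ themselves, have linear-length CNFs. A union of at most seven of them therefore has a CNF of polynomial length. □

Suppose that there is an output-polynomial algorithm. Run it on $\Gamma$ for the polynomial number of steps that, by Claim 3, suffices when $\Psi$ is unsatisfiable. If it has not halted, $\Psi$ is satisfiable. If it returns a Horn formula $F$, then by Claim 2, $\Psi$ is unsatisfiable exactly when
$$D\wedge\neg z\wedge g\wedge(X=\beta)\models F.$$
This can be tested in polynomial time, so P=NP. □

### Proof of Theorem 2

Consider a quantified formula $Q_1v_1\cdots Q_nv_n\Psi$, where $\Psi$ is a CNF. We allow free variables, provided that they occur only negatively. Obtain a negative CNF $\Theta$ from $\Psi$ by replacing each literal $v_i$ by $\neg q_i$ and each $\neg v_i$ by $\neg p_i$, and adding the clauses $\neg p_i\vee\neg q_i$.

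Put $H_n=\mu(\Theta)$, and for $i=n,\dots,1$ define
$$H_{i-1}=\begin{cases}\big(H_i\cap\mu(p_i\vee q_i)\big)^*&\text{if }Q_i=\exists,\\[2pt] \big(H_i\cap\mu(p_i\vee q_i)\big)^*\cap\mu(\neg p_i\wedge\neg q_i)&\text{if }Q_i=\forall.\end{cases}$$
All these sets are closed subsets of $\mu(\Theta)$.

**Claim 4:** Let $\sigma$ be an assignment to $v_1,\dots,v_i$, represented by one of $p_j,q_j$ for each $j\le i$. Let $y$ be an assignment to the free variables. Then some member of $H_i$ contains $\sigma\cup y$ if and only if $Q_{i+1}v_{i+1}\cdots Q_nv_n\Psi$ is true under $\sigma$ and $y$.

*Proof:* For $i=n$ this holds because $\mu(\Theta)$ is downward closed. For the step from $i$ to $i-1$, note that every member of $H_i\cap\mu(p_i\vee q_i)$ contains exactly one of $p_i$ and $q_i$. An intersection of such members contains $\sigma\cup y$ exactly when all its terms do. It omits both $p_i$ and $q_i$ exactly when terms of both kinds occur. These two observations give the existential and the universal step. □

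**Claim 5:** In each formalism one can construct in polynomial time a Horn formula $\Gamma_0$, with additional *flag* variables, and $O(n)$ updates by clauses of at most two literals, such that $H_0$ is the section of the last upper bound with all flags true. In the pointwise formalisms, if all quantifiers are existential, all the updates are Horn.

*Proof:* In the revision formalisms, use one flag $g$, and obtain $\Gamma_0$ by adding $\neg g$ to each clause of $\Theta$. Stage $i$, for $i=n,\dots,1$, updates by $p_i\vee q_i$. If $Q_i=\forall$, it then updates by $\neg p_i$ and by $\neg q_i$.

Inductively, before stage $i$ the upper bound contains every subset of $\{p_j,q_j:j\le i\}$. So the first update is consistent. After it, the upper bound contains every subset $s$ of $\{p_j,q_j:j<i\}$, as the intersection of $s\cup\{p_i\}$ and $s\cup\{q_i\}$. The other two updates are then consistent, and they retain these sets. Every update is thus a conjunction, and the section with $g$ true follows the definition of the $H_i$.

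The two pointwise formalisms agree on clauses. For them, let $\Gamma_0$ assert $\Theta$ and the falsity of all flags. Each operation below uses a new flag $g$, which is false in all models until then. Fixing the earlier flags to true commutes with closure and with pointwise updates that do not mention them. So we may work in that section, which is a closed set $H\subseteq\mu(\Theta)$.

To pass to $(H\cap\mu(p_i\vee q_i))^*$, update by $p_i\to g$ and then by $q_i\to g$. By Theorem 8 the closure between these two updates may be omitted. A member of $H$ can acquire $g$ exactly when it contains $p_i$ or $q_i$. Since it does not contain both, it then undergoes no other change.

To pass to $H\cap\mu(\neg p_i)$, update by $p_i\vee g$. Exactly the members without $p_i$ can acquire $g$, again with no other change. The same works for $q_i$. □

**Part (i):** Take a quantified formula without free variables. By Claims 4 and 5, it is false exactly when the last upper bound implies the clause "some flag is false." This proves PSPACE-hardness.

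For membership in PSPACE, note that $m\in S_j$ if and only if $S_{j-1}+\phi_j$ has members containing $m$, and their intersection is $m$. These members, and the trace of $S_{j-1}$, can be found by running through all assignments and recursively testing membership in $S_{j-1}$. The recursion has depth $t$ and uses polynomial space at each level. A further pass through all assignments decides the query.

**Part (ii):** We use the following theorem of Alon and Boppana (1987), which strengthens a result of Razborov. There is an $\varepsilon>0$ such that, for all large $\nu$ and a suitable $\kappa\le\nu$, every monotone circuit deciding whether a $\nu$-vertex graph has a clique of size $\kappa$ has at least $2^{\nu^\varepsilon}$ gates.

Let the free variable $y_{uu'}$ say that the pair $uu'$ is not an edge. Take existentially quantified variables $v_{iu}$, for $i\le\kappa$ and vertices $u$. Let $\Psi$ have the clauses
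$$\bigvee_u v_{iu},\qquad \neg v_{iu}\vee\neg v_{ju},\qquad \neg v_{iu}\vee\neg v_{ju'}\vee\neg y_{uu'}\qquad(i\ne j,\ u\ne u').$$
Claim 5 gives an input of total length $L=\nu^{O(1)}$. By Claim 4, a set $y$ of non-edges, together with all the flags, is contained in a member of $S_t$ exactly when the graph has a $\kappa$-clique.

Suppose that $S_t$ has a Horn encoding of length $\lambda$. Unroll $O(\lambda)$ rounds of forward chaining, starting from $y$ and the flags. This gives a monotone circuit of size $O(\lambda^2)$ that tells whether $\bot$ is derived, that is, whether the graph with non-edges $y$ has no $\kappa$-clique. Interchanging AND with OR, and 0 with 1, gives a monotone circuit of the same size that detects a $\kappa$-clique from the edges. Hence $\lambda=2^{\Omega(\nu^\varepsilon)}$, which is at least $2^{L^\delta}$ for a suitable $\delta>0$ and all large $\nu$. □

## References

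Adaricheva, K., Sloan, R. H., Szörényi, B., & Turán, Gy. (2012). Horn belief contraction: Remainders, envelopes and complexity. In *Proceedings of KR 2012*.

Alon, N., & Boppana, R. B. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica, 7*.

Cadoli, M., Donini, F. M., Liberatore, P., & Schaerf, M. (1999). The size of a revised knowledge base. *Artificial Intelligence, 115*.

Creignou, N., Ktari, R., & Papini, O. (2018). Belief update within propositional fragments. *Journal of Artificial Intelligence Research, 61*.

Eiter, T., & Gottlob, G. (1992). On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence, 57*.

Eiter, T., Ibaraki, T., & Makino, K. (2001). Disjunctions of Horn theories and their cores. *SIAM Journal on Computing, 31*.

Eiter, T., & Makino, K. (2008). New results for Horn cores and envelopes of Horn disjunctions. In *Proceedings of ECAI 2008*.

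Gogic, G., Papadimitriou, C. H., & Sideri, M. (1998). Incremental recompilation of knowledge. *Journal of Artificial Intelligence Research, 8*. arXiv:cs/9801101.

Liberatore, P. (2000). Compilability and compact representations of revision of Horn knowledge bases. *ACM Transactions on Computational Logic, 1*.

McKinsey, J. C. C. (1943). The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic, 8*.

Oxley, J. (2011). *Matroid Theory* (2nd edition). Oxford University Press.

Selman, B., & Kautz, H. (1996). Knowledge compilation and theory approximation. *Journal of the ACM, 43*.
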